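\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ly}{\mathcal{L}}

\title{Controlling Periodic Toda and Asymmetric Fermi--Pasta--Ulam Lattices by a Single Force at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge3$ particles on the line with periodic nearest-neighbour interaction, controlled by one force acting on one particle. Sarychev proved that this system is globally controllable for a generic potential. His proof uses Poincar\'e recurrence and bounds neither the time nor the force. For two classes of potentials we obtain bounds which are polynomial in $n$, with no smallness assumption on the states.

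In the periodic Toda lattice, a force of magnitude at most $\varepsilon\le1$ joins any two states whose energy and centre of mass are bounded by $R\ge1$, in any time $T\ge(nR/\varepsilon)^C$. Here $C$ is an absolute constant. For a polynomial potential of even degree at least four with positive leading coefficient there is a dichotomy. Either the system has an explicit mirror symmetry and is not controllable, or any two states of norm at most $R$ can be joined with time and force at most $(nR)^C$, where $C$ depends only on the potential. The second alternative holds for the Fermi--Pasta--Ulam $\alpha+\beta$ lattice with $\alpha\ne0$, $\beta>0$.
\end{abstract}

\section{Introduction}

Let $n\ge3$ particles $\mathcal P_k$ of unit mass, indexed by $k\in\mathbb Z/n\mathbb Z$, move on the line, each interacting with its two neighbours. We call this system a \emph{ring}. Denote the positions by $q_k$ and the momenta by $p_k$, and put $r_k=q_k-q_{k+1}$. The Hamiltonian is
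\[
H=\tfrac12|p|^2+V(q),\qquad V(q)=\sum_k\Phi(r_k).
\]
If $\phi=\Phi'$ and a force $u(t)$ acts on $\mathcal P_0$, the equations of motion are
\begin{equation}\label{full}
\dot q_k=p_k,\qquad \dot p_k=\phi(r_{k-1})-\phi(r_k)+\delta_{k0}\,u(t).
\end{equation}
The classical examples are the Toda lattice, $\Phi(r)=e^r$, and the Fermi--Pasta--Ulam (FPU) lattices, in which $\Phi$ is a polynomial.

\begin{definition}
A state is \emph{steered to another in time $T$ with force $B$} if some measurable control with $|u|\le B$ generates a trajectory which joins them in time $T$. The system is \emph{globally controllable} if such $T$ and $B$ exist for every pair of states.
\end{definition}

Sarychev studied the open chain in \cite{Sar1} and the ring in \cite{Sar2}. He proved that (\ref{full}) is globally controllable for a generic analytic potential which is bounded below and tends to $+\infty$ at $+\infty$. The Toda potential is generic in his sense, while quartic potentials are not. His proof uses Lie extensions, which call for unbounded forces, and it follows the Bonnard--Lobry argument \cite{Bo} in replacing backward motion by Poincar\'e recurrence.

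This leaves open whether a \emph{large} ring can be controlled in a reasonable time. Poincar\'e's argument bounds a return time by a ratio of phase volumes, which is exponential in $n$. Exponential costs do occur elsewhere, for instance in stable symmetric discrete-time linear networks with a fixed number of inputs \cite{PZB}.

Later results on oscillator networks \cite{CE,CEHR} and on particles with singular interactions \cite{MNR} treat systems of fixed size. Polynomial dependence on $n$ is known for harmonic chains driven at their ends and, as regards relaxation to a steady state, for perturbations which vanish as $n\to\infty$ \cite{Me,Lu}. In \cite{Lu} the harmonic chain is controlled in time $O(n^3)$, and the admissible perturbations have Hessian $O(n^{-3})$. We know of no earlier polynomial bound on the cost of global controllability for a fixed anharmonic potential.

We prove that \emph{the periodic Toda lattice is globally controllable by a single force of any prescribed magnitude $\varepsilon$, in time polynomial in $n$, $1/\varepsilon$, the energy and the position of the centre of mass} (Theorem~\ref{toda} in Section~\ref{stoda}). We also prove that \emph{a ring with a confining polynomial potential of degree at least four, unless it has a mirror symmetry which rules out controllability, is globally controllable with time and force polynomial in $n$ and in the norms of the states} (Theorem~\ref{fpu} in Section~\ref{sfpu}). The second result uses no integrability, but its force grows with $n$. We have not tried to optimize the exponents.

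By reversibility, the main task is to bring the ring to rest. Section~\ref{stools} provides two tools for this. One steers a polynomially small neighbourhood of an equilibrium exactly to that equilibrium, even when the linearization is uncontrollable. The other removes energy by short pulses, and it works until the motion next to $\mathcal P_0$ has almost stopped.

The main difficulty is to exclude that energy then remains far from $\mathcal P_0$. Propagating smallness from one particle to the next loses at least a constant factor at each step, so it gives no polynomial bound. For the Toda lattice we use a global identity: up to a time derivative, the total current of the third conservation law is a sum of squares. The time average of this current can be read off at any single bond. For polynomial potentials we first apply a growing force. In self-similar variables it acts as friction on all particles at once, and it carries the ring into a nearly harmonic regime.

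Throughout, $C$ and $c$ are positive constants which may change from line to line. They are absolute in Sections~\ref{stools} and~\ref{stoda}, and they depend only on $\Phi$ in Section~\ref{sfpu}. The large parameters $n$ and $M$ are at least $3$, so constant factors are absorbed into their powers. A hypothesis such as $\ell\ge n^C$ is understood with $C$ sufficiently large. We fix a smooth function $\vartheta\not\equiv0$ supported in $(0,1)$, with $0\le\vartheta\le1$.

\section{Local controllability and extraction of energy for the single forced ring}\label{stools}

In this section $\Phi$ is any smooth potential and $M\ge n$.

\subsection{Separation of the centre of mass}

Let $\X=\{q\in\R^n:\sum q_k=0\}$, let $\Pi$ be the orthogonal projection onto $\X$, and let $e_k$ be the standard basis. Put $d_k=e_k-e_{k+1}$ and $g=\Pi e_0$. The sum $Z=\sum q_k$ obeys $\ddot Z=u$. The projection $\Pi q$, which we again denote by $q$, obeys the \emph{reduced system}
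\begin{equation}\label{red}
\ddot q=-\nabla V(q)+ug,\qquad \nabla V(q)=\sum_k\phi(r_k)d_k,\qquad q\in\X .
\end{equation}
On $\X$ we have $g\cdot q=q_0$. Also $d_0\cdot g=1$, $d_{-1}\cdot g=-1$, and $d_k\cdot g=0$ for the other $k$. One checks that
\[
g=\sum_{k=0}^{n-1}a_kd_k,\qquad a_k=\frac{n-1-2k}{2n}.
\]
The only linear relation among the $d_k$ is $\sum d_k=0$. Hence the equilibria of (\ref{red}) under a constant control $U$ are given by
\begin{equation}\label{equil}
\phi(r_k)=Ua_k+\mathrm{const}\quad(0\le k\le n-1),\qquad \sum r_k=0 .
\end{equation}
System (\ref{red}) is reversible. If $(q,p)$ can be steered to $(\bar q,0)$, then $(\bar q,0)$ can be steered to $(q,-p)$ in the same time and with the same force.

\begin{lemma}\label{cm}
Let $1/M\le U\le B\le M$, and let $q^\pm$ be equilibria of (\ref{red}) for $u=\pm U$. Take two states of (\ref{full}) with $|Z|,|\dot Z|\le M$. Suppose that in the reduced system their projections and the states $(q^\pm,0)$ can be steered to one another in time at most $M$ with force $B$. Then the two given states can be joined in any time $T\ge M^C$ with force $B$.
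\end{lemma}

\begin{proof}
In the reduced system, pass from the initial to the final state through $(q^+,0)$, $(q^-,0)$, $(q^+,0)$. Wait at these points for times $t_1,t_2,t_3$, using the controls $U,-U,U$. Prescribing the total time $T$ and the value $\dot Z(T)$ determines $t_2$ and $t_1+t_3$. Both equal $T/2+O(M^C)$, so both are positive. The value
\[
Z(T)=Z(0)+T\dot Z(0)+\int_0^T(T-t)u(t)\,dt
\]
depends continuously on the remaining parameter $t_1$. It equals $UT^2/4+O(M^CT)$ when $t_3=0$, and $-UT^2/4+O(M^CT)$ when $t_1=0$. For $T\ge M^C$ it therefore takes every value in $[-M,M]$.
\end{proof}

\subsection{Observability of the linearized ring}

We say that a symmetric operator $A$ on $\X$ is \emph{$M$-observable} if $1/M\le A\le M$ and
\begin{equation}\label{res}
|y|\le M\bigl(|(A-\lambda)y|+|y_{-1}|+|y_0|+|y_1|\bigr)\qquad\text{for all }y\in\X,\ \lambda\ge0 .
\end{equation}
Every symmetric operator within distance $1/(2M)$ of such an $A$ is $2M$-observable.

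\begin{lemma}\label{valley}
Let $c_k\in[0,M]$ satisfy $c_0\ge\dots\ge c_j$ and $c_j\le\dots\le c_{n-1}$ for some $j$. If $A=\sum c_kd_kd_k^{\top}\ge1/M$ on $\X$, then $A$ is $M^C$-observable.
\end{lemma}

\begin{proof}
Clearly $A\le4M$. For $\lambda\le1/(2M)$ we have $|y|\le2M|(A-\lambda)y|$, so let $\lambda>1/(2M)$. By continuity we may assume that all $c_k>0$. Put
\[
f=(A-\lambda)y,\quad \delta=|f|+|y_{-1}|+|y_0|+|y_1|,\quad \sigma_k=c_k(y_k-y_{k+1}),\quad \mu_k=\lambda/c_k\ge\frac1{2M^2}.
\]
Then $\lambda y_k=\sigma_k-\sigma_{k-1}-f_k$, so it suffices to show that $|\sigma_k|\le M^C\delta$. We know that $|\sigma_{-1}|,|\sigma_0|\le M\delta$, and
\begin{equation}\label{rec}
\sigma_{k+1}+\sigma_{k-1}=(2-\mu_k)\sigma_k+f_{k+1}-f_k .
\end{equation}

Where $\mu_k\le4$ we use a discrete form of Sonin's monotonicity argument \cite[\S7.31]{Sz}. For $0<\mu\le4$ define a seminorm on $\R^2$ by
\[
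\|(x,x')\|_\mu^2=(x+x')^2+(4/\mu-1)(x-x')^2 .
\]
It is nonincreasing in $\mu$ and invariant under $(x,x')\mapsto(x',(2-\mu)x'-x)$. So (\ref{rec}) gives
\[
\|(\sigma_k,\sigma_{k+1})\|_{\mu_k}\le\|(\sigma_{k-1},\sigma_k)\|_{\mu_k}+4\delta\mu_k^{-1/2}.
\]
Since $\mu_0\le\dots\le\mu_j$, we can iterate from $k=0$ as long as $k\le j$ and $\mu_k\le4$. For these $k$ we get $|\sigma_k+\sigma_{k+1}|\le M^C\delta$, and by summation $|\sigma_k|\le M^C\delta$. The same argument, run backwards from $k=n-1$, covers the indices $k\ge j$ with $\mu_k\le4$.

Where $\mu_k>4$, relation (\ref{rec}) gives $2|\sigma_k|\le|\sigma_{k-1}|+|\sigma_{k+1}|+2\delta$. So the sequence $|\sigma_k|+\delta k^2$, $0\le k\le n-1$, has nonnegative second difference there. Its maximum is therefore attained at an endpoint or at an index with $\mu_k\le4$, and is at most $M^C\delta$.
\end{proof}

The passage from a resolvent inequality to an estimate in time is the argument of \cite{BZ,Mi}. We repeat it to keep track of the constants.

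\begin{lemma}\label{obs}
If $A$ is $M$-observable, there is $T_1\in[1,M^C]$ such that every solution of $\ddot y=-Ay$ satisfies
\[
|y(0)|^2+|\dot y(0)|^2\le M^C\int_0^{T_1}\vartheta(t/T_1)^2\bigl(y_{-1}^2+y_0^2+y_1^2\bigr)\,dt .
\]
\end{lemma}

\begin{proof}
The quantity $e=|\dot y|^2+y\cdot Ay$ is constant, and $|y|^2+|\dot y|^2\le Me$. Put $\theta=\vartheta(t/T_1)$. Apply (\ref{res}) to the real and imaginary parts of the Fourier transform of $\theta y$. By Plancherel's theorem, with norms in $L^2(\R)$,
\[
\|\theta y\|^2\le CM^2\Bigl(\|\ddot\theta y+2\dot\theta\dot y\|^2+\sum_{|j|\le1}\|\theta y_j\|^2\Bigr)\le CM^2\Bigl(\frac{Me}{T_1}+\sum_{|j|\le1}\|\theta y_j\|^2\Bigr).
\]
Next, integrate the identity $\frac12\frac{d^2}{dt^2}|y|^2=e-2y\cdot Ay$ against $\theta^2$. This gives $2M\|\theta y\|^2\ge cT_1e-CMe/T_1$. The two inequalities prove the claim when $T_1$ is a large power of $M$.
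\end{proof}

\subsection{Exact steering to an equilibrium}

\begin{definition}
An equilibrium $\bar q$ of (\ref{red}) under a constant control $U$ is \emph{$M$-regular} if:
\begin{itemize}
\item[(R1)] $|\phi^{(i)}(r)|\le M$ for $0\le i\le3$ whenever $|r-\bar r_k|\le1$ for some $k$;
\item[(R2)] $A=V''(\bar q)$ is $M$-observable;
\item[(R3)] $|D|\ge1/M$, where $D=\phi'(\bar r_0)\phi''(\bar r_{-1})+\phi'(\bar r_{-1})\phi''(\bar r_0)$.
\end{itemize}
\end{definition}

Up to sign, $D$ is the determinant which occurs in the Lie bracket computation of \cite{Sar2}.

\begin{prop}\label{local}
Let $\bar q$ be $M$-regular. Every state of (\ref{red}) within distance $M^{-C}$ of $(\bar q,0)$ can be steered to $(\bar q,0)$ in time at most $M^C$ by a control with $|u-U|\le1/M$.
\end{prop}

The proof imitates a second force by rapid oscillations, as in \cite{Bu,AS}, and ends with a fixed point argument, as in the power series method of \cite{CC}.

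\begin{proof}
In this proof $O(\cdot)$ hides a factor $M^C$. Put $y=q-\bar q$ and $v=u-U$. For $|y|\le1/2$,
\[
\ddot y+Ay=vg+N(y)+O(|y|^3),\qquad N(y)=-\tfrac12\sum_k\phi''(\bar r_k)(d_k\cdot y)^2d_k .
\]
Let $S(t)$ be the flow of $\ddot y=-Ay$ on $\X\times\X$. Conservation of energy gives $\|S(t)\|\le M$. For a compactly supported $\X$-valued function $f$ put $Lf=\int S(-t)(0,f(t))\,dt$. Then
\begin{equation}\label{null}
L(\ddot Y+AY)=0\quad\text{for every smooth compactly supported }Y .
\end{equation}

\emph{Step 1: three forces.} For $z=(z',z'')\in\X\times\X$ we have $z\cdot Lf=\int y^z\cdot f\,dt$, where $y^z$ solves $\ddot y=-Ay$ with initial data $(z'',-z')$. By Lemma~\ref{obs}, the symmetric operator
\[
Gz=L\Bigl(\vartheta(t/T_1)^2\sum_{|j|\le1}y^z_j\,\Pi e_j\Bigr)
\]
satisfies $G\ge M^{-C}$. Put $f_j=\vartheta(t/T_1)^2y_j^{G^{-1}z}$. Then $z=L(\sum_{|j|\le1}f_j\Pi e_j)$. The $f_j$ are linear in $z$, supported in $(0,T_1)$, and $O(|z|)$ in $C^6$.

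\emph{Step 2: two forces.} We have $\Pi e_1=g-d_0$ and $\Pi e_{-1}=g+d_{-1}$. Moreover
\[
Ag=\phi'(\bar r_0)d_0-\phi'(\bar r_{-1})d_{-1},\qquad h:=N(g)=-\tfrac12\phi''(\bar r_0)d_0-\tfrac12\phi''(\bar r_{-1})d_{-1}.
\]
The determinant of these coefficients is $-D/2$. By (R3), $\Pi e_{\pm1}$ are combinations of $g$, $Ag$, $h$ with coefficients $O(1)$. By (\ref{null}), a term $f(t)Ag$ under $L$ may be replaced by $-\ddot f(t)g$. Hence
\[
z=L(\alpha_zg+\beta_zh),
\]
where the functions $\alpha_z,\beta_z$ are linear in $z$ and supported in $(0,T_1)$, with $\alpha_z=O(|z|)$ uniformly and $\beta_z=O(|z|)$ in $C^6$.

\emph{Step 3: making the second force nonnegative.} From now on $|z|\le1$. Choose $\Lambda=M^C$ with $\Lambda+\beta_z\ge1$ for all such $z$. Fix a smooth $\chi_0$ supported in $(-1,2)$ and equal to $1$ on $[0,1]$. For $T_2\ge T_1$ put
\[
\chi=\chi_0(t/T_2),\qquad \theta_z=\chi\sqrt{2(\Lambda+\beta_z)},\qquad\text{so that}\quad\tfrac12\theta_z^2=\beta_z+\Lambda\chi^2 .
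\]
By (\ref{null}), $L(\chi^2h)=-L((\chi^2)''A^{-1}h)=O(1/T_2)$. Fix $T_2=M^C$ so large that
\begin{equation}\label{quarter}
\bigl|L(\alpha_zg+\tfrac12\theta_z^2h)-z\bigr|\le\tfrac14 .
\end{equation}
Note that $\theta_z=O(1)$ in $C^6$.

\emph{Step 4: one force.} Let $\Omega$ be a large power of $M$, chosen last. On the interval $[-T_2,2T_2]$ use the control
\[
v=\Omega^{-6}\alpha_z+\zeta^{(6)},\qquad \zeta=\Omega^{-7}\theta_z\cos\Omega t .
\]
It is $O(1/\Omega)$, so $|v|\le1/M$. The function $Y=\zeta^{(4)}g-\ddot\zeta Ag+\zeta A^2g$ vanishes near both ends of the interval, and
\[
\ddot Y+AY=\zeta^{(6)}g+\zeta A^3g,\qquad Y=\Omega^{-3}\theta_z\cos(\Omega t)\,g+O(\Omega^{-4}).
\]
Suppose that $|(y,\dot y)|\le\Omega^{-7}$ at $t=-T_2$, and put $x=y-Y$. As long as $|x|\le\Omega^{-4}$,
\[
\ddot x+Ax=\Omega^{-6}\bigl(\alpha_zg+\tfrac12\theta_z^2h+\tfrac12\theta_z^2\cos(2\Omega t)\,h\bigr)+O(\Omega^{-7}).
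\]
Duhamel's formula then gives $x=O(\Omega^{-6})$, so the bound $|x|\le\Omega^{-4}$ persists on the whole interval. An integration by parts gives $L(\theta_z^2\cos(2\Omega t)h)=O(1/\Omega)$. By (\ref{quarter}), the continuous map
\[
\Psi(z)=\Omega^6S(-2T_2)\bigl(y(2T_2),\dot y(2T_2)\bigr)
\]
satisfies $|\Psi(z)-z|\le\frac14+O(1/\Omega)\le\frac12$ on the unit ball. Brouwer's theorem gives a fixed point of $z\mapsto z-\Psi(z)$, that is, a zero of $\Psi$.
\end{proof}

\subsection{Extraction of energy}

Fix $U$ and suppose that $W=V-Uq_0$ attains its minimum on $\X$. Put
\[
E=\tfrac12|p|^2+W-\min W,\qquad \kappa=g\cdot V''(q)g=\phi'(r_{-1})+\phi'(r_0).
\]
Along (\ref{red}) we have $\dot E=(u-U)p_0$. A motion with $u\equiv U$ will be called \emph{free}. It is \emph{$\delta$-quiet} on a time interval if $|p_0|$, $|\dot p_0|$ and the oscillation of $\kappa$ are at most $\delta$ there.

\begin{prop}\label{cool}
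Let $|U|,E_0\le M$, and assume:
\begin{itemize}
\item[(H1)] at each state with $E\le E_0$, $|\phi^{(i)}(r)|\le M$ for $0\le i\le3$ whenever $|r-r_k|\le1$ for some $k$;
\item[(H2)] for $0<\delta\le1/M$, a free motion with $E\le E_0$ which is $\delta$-quiet on an interval of length $1/\delta$ has $E\le M\sqrt\delta$.
\end{itemize}
Then for $0<\eta\le1/M$ every state with $E\le E_0$ can be steered into $\{E\le\eta\}$ in time at most $\eta^{-C}$ by a control with $|u-U|\le\eta$.
\end{prop}

The use of a decreasing energy goes back to \cite{JQ}. Damping of $p_0$ alone does not suffice here: for $U=0$, the free motions with $q_{-k}=-q_k$ keep $\mathcal P_0$ at rest. The next lemma therefore uses the second variation as well. Note that $\dot\kappa$ is a function of the state.

\begin{lemma}\label{pulse}
Let $|U|,E_0\le M$, assume (H1), and let $0<\delta\le1/M$. Suppose that $|p_0|\ge\delta$ or $\dot\kappa\ge\delta$ at a state with $E\le E_0$. Then some control of duration at most $1$ with $|u-U|\le\delta$ lowers $E$ by at least $\delta^C$.
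\end{lemma}

\begin{proof}
Let $\tau=\delta^K$, where $K$ is a large absolute constant. During time $\tau$, under any control with $|u-U|\le1$, each $r_k$ moves by less than $1$. So the bounds of (H1) apply, and $|p|,|\dot p|,|\ddot\kappa|\le M^C$.

If $|p_0|\ge\delta$, take $u=U-\delta\,\mathrm{sign}\,p_0(0)$ on $[0,\tau]$. Then $E$ drops by at least $\delta^2\tau/2$.

Now let $\dot\kappa\ge\delta$. Denote by $q^*$ the free motion from the given state, and by $\kappa^*$ the value of $\kappa$ along it. Then $\dot\kappa^*\ge\delta/2$ on $[0,\tau]$. Take $u=U+\ddot\xi$, where $\xi=a\vartheta(t/\tau)$ and $a=\pm\tau^3$. Thus $|u-U|\le C\tau\le\delta$.

The function $y=q-\xi g$ solves $\ddot y=-\nabla W(y+\xi g)$ with the same initial data as $q^*$. Hence $|y-q^*|\le M^C|a|\tau^2$. The quantity $\frac12|\dot y|^2+W(y+\xi g)-\min W$ equals $E$ at $t=0$ and at $t=\tau$, and its derivative is $\dot\xi\,g\cdot\nabla W(y+\xi g)$. Expand $\nabla W$ about $q^*$ and use $\int|\dot\xi|\,dt\le C|a|$. This gives
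\[
E(\tau)-E(0)=\int_0^\tau\dot\xi\,g\cdot\nabla W(q^*)\,dt+\int_0^\tau\kappa^*\xi\dot\xi\,dt+O\bigl(M^C(a^2\tau^2+|a|^3)\bigr).
\]
The first term is linear in $a$, and we choose the sign of $a$ to make it nonpositive. The second equals $-\frac12\int\dot\kappa^*\xi^2dt\le-c\delta a^2\tau$. For large $K$ the remainder is at most $\frac12c\delta a^2\tau$. So $E$ drops by at least $\frac12c\delta\tau^7$.
\end{proof}

We shall use the following consequence of Taylor's formula. On an interval of length at least $2$,
\begin{equation}\label{interp}
\operatorname{osc}f\le\delta\le1\ \text{ and }\ |\ddot f|\le K\quad\text{imply}\quad|\dot f|\le(1+K)\sqrt\delta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{cool}]
Put $\delta=\eta^4$, $J=\lceil\delta^{-3}\rceil$ and $T=J/\delta$. Let $\delta_1$ be a sufficiently high fixed power of $\delta$. Start from a state with $\eta<E\le E_0$ and follow the free motion. We claim that $|p_0|\ge\delta_1$ or $\dot\kappa\ge\delta_1$ at some time in $[0,T]$.

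Suppose not. By (H1) we have $|\ddot p_0|\le M^C$, so (\ref{interp}) gives $|\dot p_0|\le M^C\sqrt{\delta_1}\le\delta$. Since $\dot\kappa<\delta_1$ and $|\kappa|\le2M$,
\[
\int_0^T|\dot\kappa|\,dt\le2\delta_1T+4M .
\]
Divide $[0,T]$ into $J$ intervals of length $1/\delta$. On one of them the oscillation of $\kappa$ is at most $2\delta_1/\delta+4M/J\le\delta$. Then (H2) gives $E\le M\eta^2\le\eta$, a contradiction.

At the time provided by the claim, apply Lemma~\ref{pulse} with $\delta_1$. The whole round lasts at most $T+1$ and lowers $E$ by at least $\delta_1^C$. After at most $\lceil M\delta_1^{-C}\rceil$ rounds we have $E\le\eta$.
\end{proof}

\section{Controllability of the periodic Toda lattice in polynomial time}\label{stoda}

\begin{thm}\label{toda}
Let $\Phi(r)=e^r$. There is an absolute constant $C$ with the following property. Let $n\ge3$, $R\ge1$ and $0<\varepsilon\le1$. Any two states of (\ref{full}) with $H\le R$ and $|n^{-1}\sum q_k|\le R$ can be joined in any time
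\[
T\ge(nR/\varepsilon)^C
\]
by a control with $|u|\le\varepsilon$.
\end{thm}

\begin{rem}
Since $H\ge n$, we may assume $R\ge n$. The bound is then optimal up to the value of $C$. Indeed $\ddot Z=u$, so translating the ring by $R$ from rest to rest takes time at least $2(nR/\varepsilon)^{1/2}$.
\end{rem}

\subsection{Observing the energy at one particle}

Take $U=0$ and put $w_k=e^{r_k}$. Then $\prod w_k=1$, and in the reduced system
\begin{equation}\label{etoda}
E=\tfrac12|p|^2+\sum_k(w_k-1)=\tfrac12|p|^2+\sum_k(e^{r_k}-1-r_k).
\end{equation}
The free motion obeys $\dot p_k=w_{k-1}-w_k$ and $\dot w_k=w_k(p_k-p_{k+1})$. Direct differentiation gives the local form of the third integral of H\'enon and Flaschka \cite{He,Fl},
\begin{equation}\label{third}
\frac d{dt}\Bigl(\tfrac13p_k^3+p_k(w_{k-1}+w_k)\Bigr)=j_{k-1}-j_k,\qquad j_k=w_k^2+w_kp_kp_{k+1},
\end{equation}
and also
\begin{equation}\label{vir}
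\ddot V=\sum_kw_k(p_k-p_{k+1})^2-\sum_k(w_k-w_{k+1})^2 .
\end{equation}
Adding $4\sum j_k$ to (\ref{vir}), we obtain the identity on which the theorem rests:
\begin{equation}\label{key}
4\sum_kj_k+\ddot V=\sum_k(w_k+w_{k+1})^2+\sum_kw_k(p_k+p_{k+1})^2 .
\end{equation}

\begin{lemma}\label{todaobs}
For the Toda lattice with $U=0$ and any $E_0\ge n$, hypotheses (H1) and (H2) hold with $M=E_0^C$.
\end{lemma}

\begin{proof}
On $\{E\le E_0\}$ we have $w_k\le2E_0$ and $|p|^2\le2E_0$. This gives (H1).

Consider a free motion which is $\delta$-quiet on $[0,1/\delta]$, with $\delta\le E_0^{-C}$. Write $\langle\cdot\rangle$ for the average over this interval, and let $O(\cdot)$ hide a factor $E_0^C$. If $f=O(1)$, then $\langle\dot f\rangle=O(\delta)$.

Here $\kappa=w_{-1}+w_0$ and $\dot p_0=w_{-1}-w_0$. With $\bar w=\kappa(0)/2$ we therefore have
\[
w_0=\bar w+O(\delta),\qquad j_0=\bar w^2+O(\delta)
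\]
on the whole interval. Average the equation for $\dot p_k$ and (\ref{third}), and sum along the ring. For every $k$ this gives
\[
\langle w_k\rangle=\bar w+O(\delta),\qquad\langle j_k\rangle=\bar w^2+O(\delta).
\]
Now average (\ref{key}) and drop its last sum, which is nonnegative. We get $\sum\langle(w_k+w_{k+1})^2\rangle\le4n\bar w^2+O(\delta)$, and hence
\[
\sum_k\bigl\langle(w_k+w_{k+1}-2\bar w)^2\bigr\rangle=O(\delta).
\]
Starting from $w_0$ and applying the triangle inequality in $L^2$ at most $n$ times, we find $\langle(w_k-\bar w)^2\rangle=O(\delta)$ for all $k$. The average of (\ref{vir}) then shows that $\sum\langle w_k(p_k-p_{k+1})^2\rangle=O(\delta)$. So at some instant
\[
\sum_k(w_k-\bar w)^2+\sum_kw_k(p_k-p_{k+1})^2=O(\delta).
\]
Since $\prod w_k=1$, we have $\min w_k\le1\le\max w_k$. Hence $w_k=1+O(\sqrt\delta)\ge\frac12$ for all $k$ at this instant. Since $\sum p_k=0$, it follows that $p=O(\sqrt\delta)$. By (\ref{etoda}), $E=O(\sqrt\delta)$, which is (H2).
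\end{proof}

\subsection{Proof of Theorem~\ref{toda}}

Let $R\ge n$ and $E_0=R$. At the equilibrium $\bar q=0$ we have $D=2$ and $A=\sum d_kd_k^\top\ge n^{-2}$. Choose $M=(R/\varepsilon)^C$ so that this equilibrium is $M$-regular (Lemma~\ref{valley}) and (H1), (H2) hold (Lemma~\ref{todaobs}).

By (\ref{etoda}), $|(q,p)|^2\le n^CE$ whenever $E\le\frac14$. So Proposition~\ref{cool}, with $\eta=M^{-C}$, takes every reduced state with $E\le R$ into the ball of Proposition~\ref{local}. The latter takes it to $(0,0)$. The total time is at most $M^C$, and $|u|\le1/M\le\varepsilon$. By reversibility, any two reduced states with $E\le R$ can be joined in time at most $M^C$ with force $\varepsilon$. This covers the projections of the two given states.

By (\ref{equil}), equilibria $q^\pm$ for $u=\pm\varepsilon$ are given by $w_k=\tau\pm\varepsilon a_k$, where $\tau$ is chosen so that the $w_k$ are positive with product $1$. These $w_k$ differ by at most $1$, and the least of them is at most $1$. Hence $E(q^\pm,0)\le n\le R$. Lemma~\ref{cm}, with $U=B=\varepsilon$ and a power of $M$ in place of $M$, completes the proof. \qed

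\section{Controllability at polynomial cost for polynomial potentials}\label{sfpu}

Let $\phi$ be a polynomial of odd degree $\nu\ge3$ with positive leading coefficient. Let $b$ be the zero of $\phi^{(\nu-1)}$, and put
\[
F(x)=\phi(x+b)-\phi(b).
\]
Thus $F(0)=0$, and $F$ has no term of degree $\nu-1$.

\begin{definition}
The ring of $n$ particles is \emph{symmetric} if $F$ is odd and, in addition, either $b=0$, or $n$ is odd and $F(nb)=0$. Otherwise it is \emph{asymmetric}.
\end{definition}

\begin{thm}\label{fpu}
Let $\Phi$ be a polynomial of even degree at least four with positive leading coefficient. There is $C=C(\Phi)$ such that the following holds for all $n\ge3$.
\begin{itemize}
\item[(i)] A symmetric ring is not globally controllable.
\item[(ii)] In an asymmetric ring, for every $R\ge1$, any two states of Euclidean norm at most $R$ can be joined in any time $T\ge(nR)^C$ by a control with $|u|\le(nR)^C$.
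\end{itemize}
\end{thm}

\begin{rem}
For the FPU lattice with $\phi(r)=r+\alpha r^2+\beta r^3$ and $\beta>0$,
\[
b=-\frac{\alpha}{3\beta},\qquad F(nb)=nb\Bigl(1+\frac{\alpha^2(n^2-3)}{9\beta}\Bigr).
\]
So (ii) holds for all $n\ge3$ if $\alpha\ne0$, and (i) holds if $\alpha=0$. Here $\phi'$ is even about $b$, so the genericity assumption of \cite{Sar2} fails in both cases.
\end{rem}

\begin{rem}
We do not know whether polynomial time can be achieved in (ii) with a force bounded independently of $n$.
\end{rem}

\subsection{Invariant planes of symmetric rings}

We prove (i) by extending the three-particle example of \cite{Sar2}. Put $x_k=r_k-b$, so that $\sum x_k=-nb$. Consider the affine plane given by $p_k=p_{-k}$ for all $k$, and $x_k+x_{-1-k}=0$ for all $k\not\equiv-1-k\pmod n$.

For even $n$ this plane is nonempty because $b=0$. For odd $n$ it is always nonempty. The one unpaired bond then has $x_k=-nb$, so $F(x_k)=0$. In both cases $F(x_k)=-F(x_{-1-k})$ on the plane for every $k$. Hence $\dot p_k=\dot p_{-k}$ and $\dot x_k+\dot x_{-1-k}=0$ there, whatever the control. The plane is therefore invariant. It is proper because $p_1=p_{-1}$ on it and $n\ge3$. \qed

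\medskip
The rest of the paper proves (ii).

\subsection{A growing force acts as friction}

After rescaling time and force by constants we may assume that $\phi$ is monic. For $\ell\ge1$, the substitution
\begin{equation}\label{scale}
q=\ell Q,\qquad p=\ell^{(\nu+1)/2}P,\qquad ds=\ell^{(\nu-1)/2}dt,\qquad u=\ell^\nu\tilde u
\end{equation}
turns (\ref{red}) into the reduced system with potential $\Phi_\ell(r)=\ell^{-\nu-1}\Phi(\ell r)$, time $s$ and control $\tilde u$. We call it the \emph{$\ell$-ring}, and write $r_k=d_k\cdot Q$ for its bonds. The coefficients of $\Phi_\ell$ differ by $O(1/\ell)$ from those of $\Phi_\infty(r)=r^{\nu+1}/(\nu+1)$.

We take $U=1$ in the $\ell$-ring and put $W_\ell=V_\ell-Q_0$. By (\ref{equil}), the convex function $W_\infty$ has its minimum at the point $Q^*$ with bonds $\rho_k=a_k^{1/\nu}$ (real roots). These sum to zero because $a_{n-1-k}=-a_k$. Put $y=Q-Q^*$ and $\W=W_\infty(Q)-W_\infty(Q^*)$.

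\begin{lemma}\label{limit}
The operator $A^*=V_\infty''(Q^*)$ is $n^C$-observable, and
\begin{equation}\label{coer}
y\cdot\nabla W_\infty(Q)\ge\W\ge n^{-C}\bigl(|y|^2+|y|^{\nu+1}\bigr)\qquad\text{for all }Q\in\X.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from convexity. Since $Q_0=\sum\rho_k^\nu r_k$,
\[
\W=\sum_k\bigl(\Phi_\infty(r_k)-\Phi_\infty(\rho_k)-\rho_k^\nu(r_k-\rho_k)\bigr)\ge c\sum_k\bigl(\rho_k^{\nu-1}(d_k\cdot y)^2+(d_k\cdot y)^{\nu+1}\bigr).
\]
The termwise bound is clear if $\rho_k=0$. Otherwise it reduces by homogeneity to $\rho_k=1$, where the ratio of the two sides is positive and has positive limits as $r_k\to1$ and $r_k\to\pm\infty$.

For all $k$ but at most one, $|a_k|\ge1/(2n)$ and so $\rho_k^{\nu-1}\ge1/(2n)$. These bonds connect all the particles, so $|y|\le n^{3/2}\max|d_k\cdot y|$, the maximum being taken over them. This proves (\ref{coer}) and also $A^*\ge n^{-C}$. Finally, the stiffnesses $c_k=\nu|a_k|^{(\nu-1)/\nu}$ first decrease and then increase, so Lemma~\ref{valley} applies.
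\end{proof}

We now let $\ell$ grow with time. That self-similar variables produce a damping term is familiar from the study of blow-up for wave equations, see \cite{MZ}.

\begin{lemma}\label{load}
Let $R\ge1$, $0<\Gamma\le n^{-C}$ and $\ell\ge R\,\Gamma^{-8}$. There is a control with $0\le u\le\ell^\nu$, of duration at most $16\Gamma^{-2}$, which takes every reduced state of norm at most $R$ to a state satisfying, in the variables (\ref{scale}),
\[
|Q-Q^*|+|P|\le n^C\Gamma .
\]
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac{2\Gamma}{\nu+3},\qquad s_1=\frac{16}{\Gamma}\log\frac1\Gamma,\qquad \lambda(s)=\ell e^{\gamma(s-s_1)}\quad(0\le s\le s_1).
\]
Then $\lambda(s)\ge\ell\,\Gamma^6\ge R\,\Gamma^{-2}$. Use (\ref{scale}) with $\lambda(s)$ in place of $\ell$, and take $u=\lambda^\nu$. The duration in the time $t$ is at most $s_1\le16\Gamma^{-2}$. With primes denoting $d/ds$, the equations become
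\[
Q'=P-\gamma Q,\qquad P'=-\nabla W_\lambda(Q)-\tfrac{\nu+1}2\gamma P .
\]
Eliminating $P$, we obtain
\[
y''+\Gamma y'+\nabla W_\infty(Q)=f,\qquad f=-\tfrac{\nu+1}2\gamma^2Q-\nabla(W_\lambda-W_\infty)(Q).
\]
Since $1/\lambda\le\Gamma^2$, we have $|f|\le n^C\Gamma^2(1+|y|)^\nu$.

Consider the function
\[
\Ly=\tfrac12\bigl|y'+\tfrac12\Gamma y\bigr|^2+\tfrac18\Gamma^2|y|^2+\W .
\]
By (\ref{coer}) and the smallness of $\Gamma$ we have $\Gamma^2|y|^2\le\W$, so $\Ly\le2(|y'|^2+\W)$. Differentiating and using (\ref{coer}) again,
\begin{align*}
\Ly'&=-\tfrac12\Gamma\bigl(|y'|^2+y\cdot\nabla W_\infty\bigr)+f\cdot\bigl(y'+\tfrac12\Gamma y\bigr)\\
&\le-\tfrac14\Gamma\Ly+|f|\sqrt{2\Ly}\ \le\ -\tfrac18\Gamma\Ly+4|f|^2/\Gamma .
\end{align*}
At $s=0$ we have $|Q|,|P|\le1$, so $\Ly(0)\le n^{C_0}$ with $C_0=C_0(\Phi)$. As long as $\Ly\le2n^{C_0}$, we have $|y|\le n^C$ and $|f|\le n^C\Gamma^2$, and hence
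\[
\Ly(s)\le n^{C_0}e^{-\Gamma s/8}+n^C\Gamma^2 .
\]
For $\Gamma\le n^{-C}$ the right side is less than $2n^{C_0}$, so the estimate holds up to $s_1$. Thus $\Ly(s_1)\le n^C\Gamma^2$. This bounds $y$, $y'$ and $P=y'+\gamma Q$ by $n^C\Gamma$.
\end{proof}

\subsection{The ring under a large constant force}

Let $\bar Q$ be a minimum point of $W_\ell$. Let $E$ be the energy of the $\ell$-ring for $U=1$, and put $X=(Q-\bar Q,P)$. It is essential that the constants in the next lemma do not depend on $\ell$.

\begin{lemma}\label{loaded}
There are $C_1,C_2$ such that for $E_0=n^{-C_1}$ and all $\ell\ge n^{C_2}$:
\begin{itemize}
\item[(a)] $|\bar Q-Q^*|\le n^C\ell^{-1/2}$;
\item[(b)] $E\le n^C|X|^2$ if $|X|\le1$, and $|X|^2\le n^CE$ if $E\le E_0$;
\item[(c)] the $\ell$-ring satisfies (R1), (R2) at $\bar Q$, and also (H1), (H2), with $M=n^C$.
\end{itemize}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1,C_2$, provided these are large. By (\ref{coer}), $|W_\ell-W_\infty|\le n^C\ell^{-1}(1+\W)$. Hence
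\[
E\ge W_\ell(Q)-W_\ell(Q^*)\ge\tfrac12\W-n^C/\ell,\qquad\text{so}\qquad|Q-Q^*|^2\le n^C(E+1/\ell).
\]
This proves (a). For $|Q-Q^*|\le1$ we have $\|V_\ell''(Q)-A^*\|\le C(|Q-Q^*|+1/\ell)$. So the positions of all states with $E\le E_0$ lie in a small ball about $Q^*$ on which, by Lemma~\ref{limit}, $V_\ell''$ is $n^C$-observable. This gives (R2), and (b) follows by Taylor's formula. Conditions (R1) and (H1) hold because the bonds and the coefficients of $\phi_\ell=\Phi_\ell'$ are bounded.

It remains to prove (H2). Consider a free motion with $E\le E_0$ which is $\delta$-quiet on $[0,1/\delta]$, where $\delta\le n^{-C}$. The force $\sigma=\phi_\ell(r_0)$ stays close to $a_0\in[\frac13,\frac12]$. From $P_0'=\phi_\ell(r_{-1})-\sigma+2a_0$ we get
\[
\phi_\ell(r_{-1})=\sigma-2a_0+O(\delta).
\]
On $\{\frac14\le|\sigma|\le1\}$ the function $G_\ell=\phi_\ell'\circ\phi_\ell^{-1}$ converges in $C^2$, as $\ell\to\infty$, to $\nu|\sigma|^{(\nu-1)/\nu}$. Hence $G_\ell''\le-c$ there, and
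\[
\kappa=G_\ell(\sigma)+G_\ell(\sigma-2a_0)+O(\delta).
\]
The values of $\sigma$ along the motion fill an interval. On this interval a function with second derivative at most $-c$ has oscillation $O(\delta)$, so the interval has length $O(\sqrt\delta)$. Therefore $r_0$ and $r_{-1}$ have oscillation $O(\sqrt\delta)$. Their second derivatives are bounded, so (\ref{interp}) and $|P_0|\le\delta$ give
\[
|P_{-1}|+|P_0|+|P_1|\le C\delta^{1/4}.
\]

Let $A=V_\ell''(\bar Q)$, and let $Y$ solve $Y''=-AY$ with initial data $X(0)$. By (b), $Q-\bar Q$ solves the same equation up to an error of at most $n^CE$. Hence $|Y'-P|\le n^CE$ on $[0,T_1]$, where $T_1\le n^C\le1/\delta$ is the time of Lemma~\ref{obs}. Apply that lemma to the solution $Y'$. Its initial data $(Y'(0),-AY(0))$ have norm at least $n^{-C}\sqrt E$, so
\[
\sqrt E\le n^C\bigl(\delta^{1/4}+E\bigr).
\]
Since $E\le n^{-C_1}$, the last term is absorbed into the left side when $C_1$ is large. Thus $E\le n^C\sqrt\delta$.
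\end{proof}

The limiting ring $\ell=\infty$ is symmetric, and $D$ vanishes at $Q^*$. Asymmetry enters only through the following lemma, whose proof is postponed to Subsection~\ref{sdet}.

\begin{lemma}\label{det}
If the ring is asymmetric and $\ell\ge n^C$, then the determinant $D$ of the $\ell$-ring at $\bar Q$ satisfies $|D|\ge\ell^{-\nu-1}$.
\end{lemma}

\subsection{Proof of global controllability}

Fix $E_0=n^{-C_1}$ as in Lemma~\ref{loaded}. Then choose $\Gamma=n^{-C_3}$, and finally $\ell=Rn^{C_4}$, with $C_3$ and $C_4$ sufficiently large. By Lemma~\ref{load} and Lemma~\ref{loaded}(a),(b), every reduced state of norm at most $R$ can be steered into the set $\{E\le E_0\}$ of the $\ell$-ring.

Put $M=\ell^{\nu+1}$. By Lemmas~\ref{loaded} and~\ref{det}, $\bar Q$ is $M$-regular and (H1), (H2) hold. By Lemma~\ref{loaded}(b), Proposition~\ref{cool} with $\eta=M^{-C}$ brings the state into the ball of Proposition~\ref{local}. The latter brings it to $(\bar Q,0)$.

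In the original variables, we have steered every reduced state of norm at most $R$ to the same state $(\ell\bar Q,0)$. The time is at most $(nR)^C$, and $|u|\le2\ell^\nu\le(nR)^C$. By reversibility, any two such states can be joined with bounds of the same form.

Since $V\ge\sum r_k^2-Cn\ge n^{-2}|q|^2-Cn$ on $\X$, the functions $V\mp q_0$ have minimum points $q^\pm$ of norm at most $n^C$. These are equilibria for $u=\pm1$. Apply the preceding conclusion with $R+n^C$ in place of $R$, and then Lemma~\ref{cm} with $U=1$. This proves Theorem~\ref{fpu}(ii). \qed

\subsection{Proof of Lemma~\ref{det}}\label{sdet}

In this subsection $o(z)$ denotes a quantity bounded by $n^C\ell^{-1/2}|z|$. In particular this symbol absorbs powers of $n$.

Put $F_\ell(x)=\ell^{-\nu}F(\ell x)$ and $x_k=\bar r_k-b/\ell$, where the $\bar r_k$ are the bonds of $\bar Q$. By (\ref{equil}) and Lemma~\ref{loaded}(a), there is a number $\tau$ such that
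\begin{equation}\label{cent}
F_\ell(x_k)=a_k+\tau,\qquad\sum_kx_k=-nb/\ell,\qquad x_k=\rho_k+o(1).
\end{equation}
Split $F_\ell=F_{\rm o}+\mu F_{\rm e}$ into its odd and even parts. Coefficientwise, $F_{\rm o}=x^\nu+O(\ell^{-2})$. If $F$ is not odd, let $m$ be the degree of its even part, so that $2\le m\le\nu-3$. We normalize $F_{\rm e}=x^m+O(\ell^{-2})$, and then $\mu$ is a nonzero constant times $\ell^{m-\nu}$. If $F$ is odd, put $\mu=0$ and omit the terms containing it. In either case $\mu=O(\ell^{-3})$.

For $0\le k<(n-1)/2$ put $s_k=x_k+x_{n-1-k}$. Both $x_k$ and $-x_{n-1-k}$ equal $\rho_k+o(1)$, and $1/(2n)\le\rho_k\le1$. Add the equations (\ref{cent}) for these two bonds and apply the mean value theorem to $F_{\rm o}$. This gives
\[
\bigl(\nu\rho_k^{\nu-1}+o(1)\bigr)s_k+2\mu\bigl(\rho_k^m+o(1)\bigr)=2\tau,
\]
so
\begin{equation}\label{sk}
s_k=\frac2\nu\,\rho_k^{1-\nu}\bigl(\tau-\mu\rho_k^m\bigr)+o(|\tau|+|\mu|).
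\end{equation}

Now
\[
D=F_\ell'(x_0)F_\ell''(s_0-x_0)+F_\ell'(s_0-x_0)F_\ell''(x_0).
\]
With $x_0$, $F_{\rm o}$ and $F_{\rm e}$ held fixed, this is a polynomial in $(s_0,\mu)$ with bounded coefficients. It vanishes at $(0,0)$ by parity. With $\rho=\rho_0\in[\frac13,1]$, its partial derivatives there are
\begin{align*}
\bigl(F_{\rm o}'F_{\rm o}'''-(F_{\rm o}'')^2\bigr)(x_0)&=-\nu^2(\nu-1)\rho^{2\nu-4}+o(1),\\
2\bigl(F_{\rm o}'F_{\rm e}''-F_{\rm o}''F_{\rm e}'\bigr)(x_0)&=-2\nu m(\nu-m)\rho^{\nu+m-3}+o(1).
\end{align*}
Since $s_0$ and $\mu$ are $o(1)$, the terms of higher order are $o(|s_0|+|\mu|)$. Substituting (\ref{sk}), we obtain
\begin{equation}\label{Dform}
D=-2\nu\rho^{\nu-3}\Bigl((\nu-1)\tau+(m-1)(\nu-1-m)\rho^m\mu\Bigr)+o(|\tau|+|\mu|).
\end{equation}
Both coefficients in the bracket are positive and bounded away from zero. It remains to check that the two terms do not cancel and are not both too small.

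\emph{Even $n$, $b\ne0$.} Here $\sum s_k=-nb/\ell$. By (\ref{sk}) and $\mu=O(\ell^{-3})$, we get $|\tau|\ge n^{-C}/\ell$ and $\mu=o(\tau)$.

\emph{Even $n$, $b=0$.} By asymmetry $F$ is not odd, so $|\mu|\ge c\ell^{2-\nu}$. From $\sum s_k=0$ and (\ref{sk}), the ratio $\tau/\mu$ equals a weighted mean of the positive numbers $\rho_k^m$, up to $o(1)$. So $\tau$ and $\mu$ have the same sign.

\emph{Odd $n$.} Let $x_*$ be the bond $x_k$ with $k=(n-1)/2$, for which $a_k=0$. Then $x_*=o(1)$. Since $F(0)=0$, it follows that $\tau=F_\ell(x_*)=o(x_*)$. By (\ref{cent}) and (\ref{sk}),
\[
x_*=-nb/\ell-\sum s_k=-nb/\ell+o(x_*)+o(1/\ell).
\]
Hence $\ell x_*=-nb+o(1)$, and
\[
\tau=\ell^{-\nu}\bigl(F(-nb)+o(1)\bigr).
\]
If $F$ is not odd, then $|\mu|\ge c\ell^{2-\nu}$ and $\tau=o(\mu)$. If $F$ is odd, then $\mu=0$, and asymmetry means that $F(nb)\ne0$. In that case $b\neq0$, so $|F(nb)|\to\infty$ as $n\to\infty$, and the nonzero values of $|F(nb)|$ are bounded below by a constant depending only on $\Phi$. Thus $|\tau|\ge c\ell^{-\nu}$.

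In every case, for $\ell\ge n^C$, formula (\ref{Dform}) gives
\[
|D|\ge c(|\tau|+|\mu|)\ge c\ell^{-\nu}\ge\ell^{-\nu-1},
\]
as claimed. \qed

\end{document}
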